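\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hz}{\hat{\mathbf{z}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
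\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\init}{\mathrm{init}}
\allowdisplaybreaks

\title{Quantized Personalization at the Full-Precision Rate:\\
A Sharp Threshold with Applications to Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In quantized personalized federated learning (FL), each client trains its weights and
quantization centers through a soft quantizer of sharpness $P$. A large $P$ makes the trained
model close to the deployed one, but existing convergence bounds for this problem grow
polynomially with $P$. We determine when this cost can be avoided for the QuPeD objective of
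Ozkara, Singh, Data and Diggavi. Let the losses be $L$-smooth with curvature at most $\ell$ along
each coordinate, let $D$ be the largest gap between adjacent centers, $\lambda$ the weight of the
quantization regularizer, and $\Delta$ the initial suboptimality. If $\lambda>\frac54\ell D$, we
give an algorithm whose squared stationarity error after $T$ iterations is $\calO(L\Delta/T)$,
with one absolute constant for all large $P$. Its soft and hard quantized models differ by at most
$3/P$ per weight. If $0<\lambda<\frac54\ell D$ and $L/\ell$ exceeds an absolute constant, we prove
that every randomized first-order method whose output is on average no worse than its
initialization has worst-case error $\Omega((PD)^2L\Delta/T)$. Both rates are tight, so the
constant $\frac54$ is exact. The upper bounds treat the non-smooth regularizer directly, have no
error floor, and assume neither bounded gradients nor bounded client diversity.
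\end{abstract}

\section{Introduction}\label{sec:intro}

In personalized federated learning, $n$ clients learn models of their own while cooperating
through a global model $\bw$. Ozkara, Singh, Data and Diggavi \cite{quped} introduced a version of
this problem in which the personalized models are quantized and may have different
architectures. Client $i$ holds weights $\bx_i$ and quantization centers $\bc_i$, and the goal is
to minimize
\begin{equation}\label{eq:intro}
\frac1n\sum_{i=1}^n\Big(h_i(\bx_i,\bw)+h_i(\tQ_{\bc_i}(\bx_i),\bw)+\lambda R(\bx_i,\bc_i)\Big).
\end{equation}
Here $h_i$ combines a training loss and a knowledge distillation loss, $R$ measures the distance
from the weights to the centers, and $\tQ$ is a sum of sigmoids that approaches hard quantization
as its sharpness $P$ grows.

The main theorem of \cite{quped} (Theorem~2 there) bounds the average squared gradient of their
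algorithm QuPeD, after $T$ iterations with communication every $\tau\le\sqrt T$ iterations, by
\begin{equation}\label{eq:old}
\calO\Big(\frac{\tau^2\overline\kappa+\overline\Delta_F}{\sqrt T}
+\tau^2\overline\kappa\Big(\frac{C_1}{T}+\frac{C_2}{T^{3/2}}\Big)+\overline\kappa\Big).
\end{equation}
The quantities $\overline\kappa$ and $\overline\Delta_F$ are the client diversity and the decrease
of the objective, each weighted by the square of a smoothness constant. For a model of dimension
$d$ whose largest gap between centers is $D$, that constant is at least of order $\sqrt d\,(PD)^2$.
Thus \eqref{eq:old} grows like $P^4$ and says nothing in the limit $P\to\infty$, which is the
limit used in the experiments of \cite{quped}. The analysis also takes $R$ to be differentiable.

For smooth objectives with shared and personal variables, Chen, Cao, Yuan and Wen \cite{chen} have
since proved a rate $\calO(1/T)$ without an error floor. Their bound is proportional to the
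smoothness constant of the whole objective. Even if $R$ is smoothed, this constant is of order at
least $(PD)^2L$ in the worst case, where $L$ is the smoothness of $h_i$. We ask whether a sharp
quantizer must slow training down, and find that the answer changes abruptly at one value of
$\lambda$.

\medskip\noindent\textbf{Contributions.}
Let $\ell\le L$ bound the curvature of the losses along single coordinates, and let $\Delta$ bound
the initial suboptimality.
\begin{itemize}[leftmargin=*]
\item For $\lambda>\frac54\ell D$ and all large $P$, we obtain the rate $1800L\Delta/T$ in the
centralized case (Theorem~\ref{thm:central}). Up to the constant, this is the rate of training
without quantization.
\item In the federated case we obtain $\max\{1800L,2\tau L_w\}\Delta/T$, where $L_w$ is the
smoothness in $\bw$ (Theorem~\ref{thm:fed}). This replaces \eqref{eq:old}, and it improves by a
factor of order $(PD)^2$ on bounds that use the smoothness of the whole objective. Stationarity
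holds jointly in weights and centers for the non-smooth $R$.
\item For $\lambda<\frac54\ell D$ and $L\ge608\ell$, we show that the factor $(PD)^2$ is necessary,
even with randomization and unlimited computation and communication (Theorem~\ref{thm:lower}).
Our upper and lower bounds match on both sides of the threshold.
\end{itemize}
Our costs are gradient evaluations and communication rounds. As in \cite{quped}, gradients are
exact and a non-convex proximal subproblem, which needs no access to data, is assumed to be solved
exactly. We make no claim about the arithmetic cost of that subproblem.

\medskip\noindent\textbf{Related work.}
We know of no earlier result that determines how the complexity of \eqref{eq:intro}, or of its
centralized version, depends on $P$. Three lines of work are relevant.

\smallskip\textit{Personalized federated learning:}
Pillutla et al.\ \cite{pillutla} analyzed smooth non-convex problems with shared and personal
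variables. The strongest comparable guarantee that we know is \cite[Theorem~3.11]{chen}, which
already dispenses with bounded diversity under full participation. We therefore do not claim the
removal of the floor as new in itself. Communicating at random times is taken from Hanzely and
Richt\'arik \cite{hanzely}.

\smallskip\textit{Training quantized models:}
Sigmoid and tanh quantizers appear in \cite{yang,gong}. Proximal methods with piecewise affine
regularizers are studied in \cite{proxquant,parq,maxiao}. Our proximal step is the usual non-convex
one \cite{bolte}, taken in a lifted variable. The fact that independent randomized rounding
\cite{raghavan} sees only the diagonal of the Hessian is used for quantized training by Kwun et
al.\ \cite{lotion}, who change the objective by averaging over the rounding; similar estimates
underlie parallel coordinate descent \cite{richtarik}. Xu et al.\ \cite{xu} study the descent of
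hard quantized weights under a probabilistic model of level crossings. Our threshold is related to
exact penalties in zero-one programming \cite{raghavachari,kalantari}. Those results concern the
location of minimizers, whereas ours concerns the complexity of reaching stationarity, and it does
not force the weights onto the centers.

\smallskip\textit{Lower bounds:}
We use the chain function of Carmon et al.\ \cite{carmon}, with constants from \cite{arjevani}, and
the method of random rotations \cite{woodworth,carmon}. The new part is a construction that holds
almost all weights on the steep part of the quantizer, for every $\lambda$ below the threshold.

\medskip\noindent\textbf{Paper organization:}
Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:central} and~\ref{sec:fed} give the
centralized and federated algorithms with their guarantees, and Section~\ref{sec:lower} states the
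lower bound. Sections~\ref{sec:proof1}--\ref{sec:proof3} prove the three theorems. One-dimensional
estimates on the quantizer are proved in the appendices.

\section{Problem Formulation}\label{sec:problem}

Client $i$ has a training loss $f_i$, a distillation loss $f_i^{KD}$, and variables
$\bz_i=(\bx_i,\bc_i)\in\R^{d_i}\times\R^{m_i}$. With
$h_i(\bx,\bw):=(1-\lambda_p)f_i(\bx)+\lambda_pf_i^{KD}(\bx,\bw)$ and $\lambda>0$, the objective of
\cite{quped} is
\begin{equation}\label{eq:obj}
F_i(\bz_i,\bw):=h_i(\bx_i,\bw)+h_i(\tQ_{\bc_i}(\bx_i),\bw)+\lambda R(\bx_i,\bc_i),
\qquad F:=\frac1n\sum_{i=1}^nF_i .
\end{equation}
We drop the client index when only one client is involved.

\subsection{The Quantizer and the Regularizer}

For centers $c_1<\dots<c_m$, $m\ge2$, define the gaps $\gamma_k=c_{k+1}-c_k$ and the midpoints
$\theta_k=(c_k+c_{k+1})/2$. With $\sigma(v)=1/(1+e^{-v})$, let
\[
q_\bc(x):=c_1+\sum_{k=1}^{m-1}\gamma_k\,\sigma\big(P(x-\theta_k)\big),
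\qquad r_\bc(x):=\tfrac12\min_k|x-c_k| .
\]
Then $\tQ_\bc(\bx)_j=q_\bc(x_j)$ and $R(\bx,\bc)=\sum_jr_\bc(x_j)$. These are the choices of
\cite[Appendices A and D]{quped}. The hard quantizer $Q_\bc$ maps each weight to a nearest center.

For this quantizer, \cite{quped} assumes that the centers remain sorted and bounded. We impose a
constraint instead: $\bc_i\in\calC_i$, where $\calC_i$ is a non-empty closed convex set on which all
gaps lie in $[D_0,D]$, with $D_0>0$. A singleton $\calC_i$ corresponds to fixed centers.

\subsection{Stationarity and Cost}

Let $\partial$ be the Clarke subdifferential and $N_{\calC}$ the normal cone of $\calC$. For
$\bxi=(\bxi_x,\bxi_c)\in\R^{d}\times\R^m$, put $\|\bxi\|_*^2=\|\bxi_x\|^2+\|\bxi_c\|^2/d$. Define
\begin{align}
G_i(\bz_i,\bw)&:=\min\big\{\|\bxi\|_*:\ \bxi\in\partial_{\bz_i}F_i(\bz_i,\bw)
+\{0\}\times N_{\calC_i}(\bc_i)\big\},\notag\\
\calG^2&:=\frac1n\sum_{i=1}^nG_i^2+\|\nabla_\bw F\|^2 .\label{eq:measure}
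\end{align}
The weight $1/d$ accounts for the fact that one center moves up to $d$ quantized weights. Removing
it multiplies our upper bounds by at most $\max_id_i$ and leaves the lower bound valid. The
subdifferential is taken jointly in $(\bx_i,\bc_i)$. This is stronger than stationarity in each
block, because $R$ is non-smooth and couples the blocks.

An \emph{oracle call} returns the value and gradient of one $h_i$ at one point. We write $F^{\init}$
for the objective at the given initial point, and assume $F^{\init}-\inf F\le\Delta$.

\section{Centralized Training with a Sharp Quantizer}\label{sec:central}

We begin with one client and no global model, so that
$F(\bz)=h(\bx)+h(\tQ_\bc(\bx))+\lambda R(\bz)$.

\medskip\noindent\textbf{Assumptions.}

\smallskip\textbf{A.1} $h$ is bounded below.

\smallskip\textbf{A.2} $\nabla h$ is $L$-Lipschitz.

\smallskip\textbf{A.3} \textit{(Coordinate curvature):} For some $\ell\in[0,L]$ and all $\bx$, $j$
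and $s\in\R$, we have $h(\bx+s\be_j)\le h(\bx)+s\,\partial_jh(\bx)+\ell s^2/2$.

\medskip\noindent\textbf{Notes on the assumptions.}
\textbf{A.3} only names a constant, since \textbf{A.2} implies it with $\ell=L$. The constant bounds
the diagonal of the Hessian and can be far below $L$. For example, a linear model with a $1$-smooth
loss and feature entries $\pm1/\sqrt d$ has $\ell\le1/d$, while $L$ can equal $1$. We assume no
bound on $\nabla h$.

\medskip\noindent\textbf{Avoiding the steep region.}
Throughout, fix $\delta\in(0,1]$ and set
\[
\eta=\delta/25,\qquad A=\frac2\eta\log\frac1\eta,\qquad S=2+8\eta,\qquad
\rho(\gamma)=\frac1P\log\Big(\frac{P\gamma}{S}-1\Big).
\]
Our main regime is
\begin{equation}\label{eq:regime}
\lambda\ge(1+\delta)\tfrac54\,\ell D\qquad\text{and}\qquad PD_0\ge A .
\end{equation}
Call $x\in\R$ \emph{admissible} for $\bc$ if $|x-\theta_k|\ge\rho(\gamma_k)$ for all $k$. The next
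lemma, proved in Appendix~\ref{app:moves}, shows that the quantizer is flat at admissible points and
provides two moves that lead to such points.

\begin{lemma}\label{lem:moves}
Assume \eqref{eq:regime}, fix $\bc\in\calC$, and write $q=q_\bc$, $r=r_\bc$. Then
$0<\rho(\gamma_k)\le\gamma_k/25$, and the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $x$ is admissible, then $0\le q'(x)\le3$ and $|q(x)-Q_\bc(x)|\le3/P$.
\item (Jump along the tangent.) Let $x=\theta_k-\nu\rho(\gamma_k)$ with $\nu\in\{-1,1\}$, and let
$\alpha=q'(x)$. There is $s>0$ such that $x+\nu s$ is admissible, $q(x+\nu s)-q(x)=\alpha\nu s$, and
\[
\lambda\big(r(x+\nu s)-r(x)-s/2\big)+\tfrac\ell2(1+\alpha^2)s^2\le0 .
\]
\item (Rounding.) If $x$ is not admissible, there is a random variable $X$ with two admissible
values such that $\E X=x$, $\E q(X)=q(x)$, and
\[
\lambda\,\E[r(X)-r(x)]+\tfrac\ell2\,\E\big[(X-x)^2+(q(X)-q(x))^2\big]\le0 .
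\]
\end{enumerate}
\end{lemma}

The constant $\frac54$ comes from (b). A weight at the foot of a step jumps to about the next
center. It moves by about $D/2$ and its quantized value moves by about $D$, so curvature costs
$\frac\ell2(D^2/4+D^2)=\frac58\ell D^2$. Crossing the concave kink of $\lambda r$ gains
$\lambda D/2$ relative to the linear prediction. The two amounts agree at $\lambda=\frac54\ell D$.

\medskip\noindent\textbf{Description of the algorithm.}
There are two modes. In the \emph{guarded} mode, used under \eqref{eq:regime}, $\calZ$ is the set of
$(\bx,\bc)$ with $\bc\in\calC$ and all $x_j$ admissible for $\bc$. In the \emph{plain} mode, which is
always available, $\calZ=\R^d\times\calC$. Define
\[
V(\bz)=\big(\bx,\ \tQ_\bc(\bx),\ \sqrt d\,\bc\big),\qquad H(\bx,\by,\cdot)=h(\bx)+h(\by),
\]
so that $F=H\circ V+\lambda R$ and $H$ is $L$-smooth. At $\bz\in\calZ$ we compute
$\bg=\nabla H(V(\bz))$ with two oracle calls. We linearize the loss and keep the quantizer exact:
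\begin{equation}\label{eq:model}
M(\bz')=\langle\bg,V(\bz')-V(\bz)\rangle+L\|V(\bz')-V(\bz)\|^2+\lambda R(\bz') .
\end{equation}
The function $M$ is continuous and coercive, so it has a minimizer $\hz=(\hat\bx,\hat\bc)$ on the
closed set $\calZ$. For fixed centers, this minimization splits into $d$ scalar problems.

In the guarded mode, call $j$ \emph{blocked} if $\hat x_j=\theta_k-\nu_j\rho(\gamma_k)$ at $\hat\bc$
for some $k$ and $\nu_j\in\{-1,1\}$. The excluded intervals have disjoint closures, so a blocked
coordinate has exactly one active constraint, namely
$\varphi_j:=\nu_j(x_j-\theta_k)+\rho(\gamma_k)\le0$. Its Lagrange multiplier $\mu_j\ge0$ measures how
far the constraint keeps us from stationarity of $F$. We let each blocked weight jump with
probability proportional to $\mu_j$. Claim~\ref{claim:kkt} below gives a formula for $\mu_j$ and shows
that these probabilities are at most $\frac12$.

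\begin{algorithm}[h]
\caption{$\textsc{Step}(h,\bz)$}\label{alg:step}
\begin{algorithmic}[1]
\STATE Compute $\bg=\nabla H(V(\bz))$ and a minimizer $\hz$ of \eqref{eq:model} over $\calZ$; set
$\bz^+=\hz$
\FOR{each blocked $j$, independently (guarded mode only)}
\STATE Take $\alpha_j,s_j$ from Lemma~\ref{lem:moves}(b) at $(\hat x_j,\hat\bc)$
\STATE With probability $p_j=\mu_j/\big(2L(1+\alpha_j^2)s_j\big)$, set $x_j^+=\hat x_j+\nu_js_j$
\ENDFOR
\STATE \textbf{return} $(\hz,\bz^+)$
\end{algorithmic}
\end{algorithm}

The initial point is any element of $\R^d\times\calC$. In the plain mode it is $\bz^0$. In the guarded
mode we obtain $\bz^0$ by rounding each non-admissible weight independently with
Lemma~\ref{lem:moves}(c). We then iterate $(\hz^t,\bz^{t+1})=\textsc{Step}(h,\bz^t)$, breaking ties by
a fixed rule.

\medskip\noindent\textbf{Convergence result.}
Define
\begin{equation}\label{eq:Lambda}
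\Lambda=\begin{cases}
1800L&\text{in the guarded mode, under \eqref{eq:regime}},\\
36\,(5+PD/4)^2L&\text{in the plain mode, for any $\lambda$ and $P$}.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:central}
Under \textbf{A.1}--\textbf{A.3}, for every $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}\E\,G(\hz^t)^2\le\frac{\Lambda\Delta}{T}.
\]
\end{theorem}

The proof is in Section~\ref{sec:proof1}. Note that $G$ refers to the original objective: the
admissibility constraints do not enter its definition.

\begin{remark}[All values of $P$]
If $PD_0<A$, the plain mode has $\Lambda\le36(5+AD/(4D_0))^2L$. Hence for $\lambda>\frac54\ell D$ the
rate is bounded uniformly over all $P>0$.
\end{remark}

\begin{remark}[Other quantizers]\label{rem:general}
The proof for the plain mode works for any closed convex $\calC$, including $\R^m$, and any
continuously differentiable quantizer that is $K_1$-Lipschitz in $\bx$ and $K_2$-Lipschitz in $\bc$.
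It gives Theorems~\ref{thm:central} and~\ref{thm:fed} with $\Lambda=18L(2+K_1^2+K_2^2/d)$, maximized
over clients. The bounds on $\nabla h$ and on the smoothness of $\tQ$ used in \cite{quped} are not
needed.
\end{remark}

\section{Personalized Quantized FL with a Sharp Quantizer}\label{sec:fed}

We return to \eqref{eq:obj}. Clients may differ in dimension, number of centers and data.

\begin{algorithm}[h]
\caption{Federated training}\label{alg:fed}
\textbf{Input:} initial point; real $\tau\ge2$; number of iterations $T$.
\begin{algorithmic}[1]
\STATE Each client forms $\bz_i^0$ as in Section~\ref{sec:central}; $\bw^0$ is the initial global model
\FOR{$t=0$ \textbf{to} $T-1$}
\STATE \textbf{On clients:} $(\hz_i^t,\bz_i^+)=\textsc{Step}(h_i(\cdot,\bw^t),\bz_i^t)$
\IF{a shared independent coin with bias $1/\tau$ shows heads}
\STATE \textbf{On clients:} set $\bz_i^{t+1}=\hz_i^t$ and send $\nabla_\bw F_i(\hz_i^t,\bw^t)$
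\STATE \textbf{On server:} broadcast
$\bw^{t+1}=\bw^t-\frac{1}{nL_w}\sum_i\nabla_\bw F_i(\hz_i^t,\bw^t)$
\ELSE
\STATE $\bz_i^{t+1}=\bz_i^+$ for all $i$, and $\bw^{t+1}=\bw^t$
\ENDIF
\ENDFOR
\end{algorithmic}
\textbf{Output:} $(\{\hz_i^t\},\bw^t)$ for a uniformly random $t<T$; client $i$ deploys
$Q_{\hat\bc_i^t}(\hat\bx_i^t)$.
\end{algorithm}

\noindent\textbf{Description of the algorithm.}
Between communications, each client runs the centralized method against a fixed global model. In a
communication round, a gradient step on $\bw$ takes the place of the jumps. The expected number of
rounds is $T/\tau$, and each client makes at most $4T$ oracle calls.

\medskip\noindent\textbf{Assumptions.}
We assume \textbf{A.1} for each $h_i$, and \textbf{A.2}--\textbf{A.3} for each $h_i(\cdot,\bw)$. We add:

\smallskip\textbf{A.4} Each $h_i$ is continuously differentiable, and $\nabla_\bw h_i(\bx,\cdot)$ is
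$(L_w/2)$-Lipschitz for every $\bx$.

\smallskip\noindent
These conditions are implied by the lower bound and smoothness assumptions on $f_i$ and $f_i^{KD}$
used in \cite{quped}.

\medskip\noindent\textbf{Convergence result.}
Let $\calG_t$ denote the measure \eqref{eq:measure} at $(\{\hz_i^t\},\bw^t)$.

\begin{theorem}\label{thm:fed}
Under \textbf{A.1}--\textbf{A.4}, for every $T\ge1$ and $\tau\ge2$, Algorithm~\ref{alg:fed} satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\,\calG_t^2\le\frac{\max\{\Lambda,\,2\tau L_w\}\,\Delta}{T},
\]
and the expected objective at its output is at most $F^{\init}$. Under \eqref{eq:regime}, the guarded
mode has $\Lambda=1800L$, and every client's output satisfies
$\|\tQ_{\bc_i}(\bx_i)-Q_{\bc_i}(\bx_i)\|_\infty\le3/P$.
\end{theorem}

The proof is in Section~\ref{sec:proof2}.

\begin{remark}[The deployed model]
Remark~2 of \cite{quped} describes a trade-off: a smoother quantizer converges faster but may lose
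accuracy at the final hard quantization. Above the threshold, $P$ can be taken large enough to make
that last step negligible without changing the bound. With $\tau=\max\{2,L/L_w\}$, reaching
$\E\calG^2\le\varepsilon^2$ takes $\calO(1+(L+L_w)\Delta/\varepsilon^2)$ calls per client and
$\calO(1+L_w\Delta/\varepsilon^2)$ rounds in expectation.
\end{remark}

\begin{remark}[Data heterogeneity]
The left side of \eqref{eq:old} contains $\frac1n\sum_i\|\nabla_\bw F_i\|^2$, which need not vanish
even at a minimizer of $F$. Under the diversity assumption
$\|\nabla_\bw F_i-\nabla_\bw F\|^2\le\kappa_i$ of \cite{quped}, it is at most
$\|\nabla_\bw F\|^2+\frac1n\sum_i\kappa_i$. In that measure, Theorem~\ref{thm:fed} therefore holds with
the additive term $\frac1n\sum_i\kappa_i$. Unlike $\overline\kappa$, this term is not multiplied by
any constant of the quantizer.
\end{remark}

\section{Optimality of the Rates and of the Threshold}\label{sec:lower}

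An \emph{$N$-call method} is any randomized procedure that makes at most $N$ oracle calls to each
$h_i$ and outputs a feasible point whose expected objective is at most $F^{\init}$ on every instance.
It knows all parameters, may query anywhere, and has unlimited computation and communication. The
condition on the output excludes methods that look for a flat region of high loss. It places no
restriction on intermediate iterates.

\begin{theorem}\label{thm:lower}
Let $n,N\ge1$, let $\lambda,\ell,\Delta>0$, and let $L\ge608\ell$. Let all clients use one compact
convex set $\calC$ whose gaps are at least $D_0$ and whose largest gap equals $D$, and let
$PD_0\ge A$. There are a dimension, an initial point, and a distribution over losses satisfying
\textbf{A.1}--\textbf{A.4} and $F^{\init}-\inf F\le\Delta$, such that the output of every $N$-call
method has
\[
\E\,\calG^2\ge10^{-6}\,\chi^2\,\frac{L\Delta}{N+1},\qquad
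\chi=\begin{cases}\delta PD/75&\text{if }\lambda\le(1-\delta)\frac54\ell D,\\
1&\text{otherwise}.\end{cases}
\]
The losses are bounded, have bounded gradients, and do not depend on $\bw$.
\end{theorem}

The proof is in Section~\ref{sec:proof3}. Algorithm~\ref{alg:fed} with $\tau=2$ is a $4T$-call method.
So, in the setting of Theorem~\ref{thm:lower} with $L_w\le L$ and $N\ge4$, the best worst-case error
over all dimensions is
\[
\Theta\Big(\frac{L\Delta}{N}\Big)\ \text{ if }\lambda\ge(1+\delta)\tfrac54\ell D,
\qquad\quad
\Theta_\delta\Big((PD)^2\,\frac{L\Delta}{N}\Big)\ \text{ if }\lambda\le(1-\delta)\tfrac54\ell D .
\]
We do not settle the case $\lambda=\frac54\ell D$. When $L<608\ell$, applying Theorem~\ref{thm:lower}
with $L/608$ in place of $\ell$ locates the threshold only up to a constant factor.

\section{Proof of Theorem~\ref{thm:central}}\label{sec:proof1}

We first show that one step decreases $F$ by an amount that controls both the displacement of $V$ and
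the multipliers. We then bound $G(\hz)$ by the same two quantities. Fix $\bz\in\calZ$, let
$(\hz,\bz^+)=\textsc{Step}(h,\bz)$, and write
\[
\bv=V(\bz),\qquad \bb=V(\hz)-\bv,\qquad \tilde\bg=\bg+2L\bb .
\]
Let $J$ be the Jacobian of $V$ at $\hz$. The smooth part of $M$ has gradient $J^\top\tilde\bg$ at
$\hz$. We write $\tilde g_{x,j}$ and $\tilde g_{y,j}$ for the $j$th entries of the first two blocks of
$\tilde\bg$. By Lemma~\ref{lem:moves}(b), $\bz^+\in\calZ$.

\subsection{Sufficient Decrease}

\subsubsection{Decrease Due to the Proximal Step}
Since $\bz\in\calZ$, we have $M(\hz)\le M(\bz)$, that is,
\begin{equation}\label{eq:modeldec}
\langle\bg,\bb\rangle+\lambda R(\hz)\le\lambda R(\bz)-L\|\bb\|^2 .
\end{equation}
The $L$-smoothness of $H$ then gives
\begin{equation}\label{eq:dec1}
F(\hz)\le F(\bz)-\tfrac L2\|\bb\|^2 .
\end{equation}

\subsubsection{Decrease Due to the Jumps}
Consider the guarded mode. For blocked $j$, let $\bd_j$ and $\Delta r_j$ be the changes of $V$ and $R$
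caused by the jump of weight $j$. The only non-zero entries of $\bd_j$ are $\nu_js_j$ and
$\alpha_j\nu_js_j$, in position $j$ of the first and second block. So the $\bd_j$ are orthogonal and
$\|\bd_j\|^2=(1+\alpha_j^2)s_j^2$. Sums over $j$ in this section run over blocked coordinates.

\begin{claim}\label{claim:kkt}
There are $\mu_j\ge0$ with
\begin{equation}\label{eq:kkt}
0\in\partial M(\hz)+\sum_j\mu_j\nabla\varphi_j(\hz)+\{0\}\times N_\calC(\hat\bc).
\end{equation}
They satisfy $\mu_j=-\nu_j(\tilde g_{x,j}+\alpha_j\tilde g_{y,j})-\lambda/2$, $p_j\le\frac12$, and
\begin{equation}\label{eq:gain}
\langle\tilde\bg,\bd_j\rangle+\lambda\Delta r_j+\tfrac\ell2\|\bd_j\|^2\le-\mu_js_j .
\end{equation}
\end{claim}
\begin{proof}
The function $M$ is locally Lipschitz and the active constraints are smooth. The Fritz John
conditions \cite[Theorem~6.1.1]{clarke} give \eqref{eq:kkt} with a factor $\mu_0\ge0$ in front of
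$\partial M$, where not all multipliers vanish. If $\mu_0=0$, the $x_j$ component reads
$\mu_j\nu_j=0$ for every blocked $j$, a contradiction. So we may take $\mu_0=1$.

A blocked weight lies strictly between a center and a midpoint. Hence $r_\bc(x_j)$ is affine near
$\hz$, with slope $\nu_j/2$ in $x_j$. The $x_j$ component of \eqref{eq:kkt} is therefore
$\tilde g_{x,j}+\alpha_j\tilde g_{y,j}+\nu_j(\lambda/2+\mu_j)=0$. This gives the formula for $\mu_j$
and $\langle\tilde\bg,\bd_j\rangle=-(\lambda/2+\mu_j)s_j$. Lemma~\ref{lem:moves}(b) now gives
\eqref{eq:gain}.

A single jump leads to a point of $\calZ$, so it cannot decrease $M$:
$\langle\tilde\bg,\bd_j\rangle+\lambda\Delta r_j+L\|\bd_j\|^2\ge0$. With \eqref{eq:gain} this yields
$\mu_js_j\le L\|\bd_j\|^2$, which is $p_j\le\frac12$.
\end{proof}

If a random vector $\bxi$ has independent mean-zero entries, then applying \textbf{A.3} to one entry
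at a time gives
\begin{equation}\label{eq:indep}
\E\,h(\bx+\bxi)\le h(\bx)+\tfrac\ell2\,\E\|\bxi\|^2 .
\end{equation}
Let $\bar\bd=\sum_jp_j\bd_j$ be the mean displacement of the jumps. Within each of the first two
blocks, $V(\bz^+)-(\bv+\bb+\bar\bd)$ has independent mean-zero entries. Its total variance is at most
$\sum_jp_j\|\bd_j\|^2$. We apply \eqref{eq:indep} to each block, and then the smoothness of $H$ and
\eqref{eq:modeldec}:
\begin{align*}
\E F(\bz^+)
&\le H(\bv+\bb+\bar\bd)+\lambda R(\hz)+\sum_jp_j\big(\lambda\Delta r_j+\tfrac\ell2\|\bd_j\|^2\big)\\
&\le F(\bz)-L\|\bb\|^2-2L\langle\bb,\bar\bd\rangle+\tfrac L2\|\bb+\bar\bd\|^2
+\sum_jp_j\big(\langle\tilde\bg,\bd_j\rangle+\lambda\Delta r_j+\tfrac\ell2\|\bd_j\|^2\big).
\end{align*}
By \eqref{eq:gain} and the choice of $p_j$, the last sum is at most
$-\sum_jp_j\mu_js_j=-2L\|\bar\bd\|^2$. Thus
\[
\E F(\bz^+)\le F(\bz)-\tfrac L2\|\bb+\bar\bd\|^2-L\|\bar\bd\|^2 .
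\]
Young's inequality gives $\|\bb\|^2\le\frac32\|\bb+\bar\bd\|^2+3\|\bar\bd\|^2$. Since $\alpha_j\le3$, we
also have $\|\bar\bd\|^2=\sum_j\mu_j^2/(4L^2(1+\alpha_j^2))\ge\|\bmu\|^2/(40L^2)$. Therefore
\begin{equation}\label{eq:dec2}
F(\bz)-\E F(\bz^+)\ge\max\Big\{\frac L3\|\bb\|^2,\ \frac{\|\bmu\|^2}{40L}\Big\}.
\end{equation}

\subsubsection{The Initial Rounding}
By Lemma~\ref{lem:moves}(c), the initial rounding perturbs each of $\bx$ and $\tQ_\bc(\bx)$ by a vector
with independent mean-zero entries. Apply \eqref{eq:indep} to both, and sum the inequality of
Lemma~\ref{lem:moves}(c) over the rounded weights. This gives
\begin{equation}\label{eq:init}
\E F(\bz^0)\le F^{\init}.
\end{equation}

\subsection{Bound on the Subgradient}
The function $F-M$ is continuously differentiable. Its gradient at $\hz$ is $J^\top\bxi$, where
$\bxi=\nabla H(\bv+\bb)-\tilde\bg$ and $\|\bxi\|\le3L\|\bb\|$. In the plain mode \eqref{eq:kkt} holds
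with an empty sum. So in both modes
\begin{equation}\label{eq:res}
G(\hz)\le\|J^\top\bxi\|_*+\Big\|\sum_j\mu_j\nabla\varphi_j(\hz)\Big\|_* .
\end{equation}
Let $K_1,K_2$ bound the operator norms of the Jacobians $J_x,J_c$ of $\tQ$ at $\hz$. Splitting $\bxi$
into its three blocks and using Cauchy--Schwarz,
\[
\|J^\top\bxi\|_*^2=\|\bxi_1+J_x^\top\bxi_2\|^2+\|J_c^\top\bxi_2/\sqrt d+\bxi_3\|^2
\le\Theta\|\bxi\|^2\le9\Theta L^2\|\bb\|^2,\qquad \Theta:=2+K_1^2+\frac{K_2^2}{d}.
\]
By Claim~\ref{claim:slope} in Appendix~\ref{app:prelim}, if all slopes $q'_{\hat\bc}(\hat x_j)$ are at
most $K_1$, we may take $K_2=\sqrt d\,(1+K_1)$.

In the plain mode $K_1=4+PD/4$, so $\Theta\le2(5+PD/4)^2$ and $G(\hz)^2\le9\Theta L^2\|\bb\|^2$.

In the guarded mode $K_1=3$, so $\Theta=27$. The gradient $\nabla_\bc\varphi_j$ has two non-zero
entries, $-\nu_j/2\pm\rho'(\gamma_k)$, where $\rho'(\gamma)=1/(P\gamma-S)\le\frac12$. Its norm is thus at
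most $1$. The square of the last term of \eqref{eq:res} is then at most
$\|\bmu\|^2+(\sum_j\mu_j)^2/d\le2\|\bmu\|^2$, and
\begin{equation}\label{eq:res2}
G(\hz)^2\le486L^2\|\bb\|^2+4\|\bmu\|^2 .
\end{equation}

\subsection{Overall Bound}
\begin{proposition}\label{prop:step}
For every $p\in[0,\frac12]$, we have
$G(\hz)^2\le\Lambda\big(F(\bz)-pF(\hz)-(1-p)\E F(\bz^+)\big)$.
\end{proposition}
\begin{proof}
In the plain mode $\bz^+=\hz$, and \eqref{eq:dec1} gives the inequality with the constant
$18\Theta L\le\Lambda$. This also covers Remark~\ref{rem:general}. In the guarded mode, \eqref{eq:dec1}
and \eqref{eq:dec2} show that the bracket is at least $\frac L3\|\bb\|^2$ and at least
$\|\bmu\|^2/(80L)$. By \eqref{eq:res2}, the constant $(1458+320)L\le1800L$ suffices.
\end{proof}

Take $p=0$, sum over $t<T$, take expectations and use \eqref{eq:init}. This proves
Theorem~\ref{thm:central}.\qed

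\section{Proof of Theorem~\ref{thm:fed}}\label{sec:proof2}

Let $F^t$ be the objective at $(\{\bz_i^t\},\bw^t)$, let $\E_t$ be the expectation given this point, and
let $p=1/\tau\le\frac12$. Write $\bg_w^t=\nabla_\bw F(\{\hz_i^t\},\bw^t)$.

\subsection{Sufficient Decrease}
By \textbf{A.4}, $F$ is $L_w$-smooth in $\bw$, so the server step decreases it by at least
$\|\bg_w^t\|^2/(2L_w)$. Averaging over the coin,
\[
\E_tF^{t+1}\le\frac1n\sum_{i=1}^n\Big(pF_i(\hz_i^t,\bw^t)+(1-p)\,\E_tF_i(\bz_i^+,\bw^t)\Big)
-\frac{\|\bg_w^t\|^2}{2\tau L_w}.
\]

\subsection{Overall Bound}
Apply Proposition~\ref{prop:step} to each $h_i(\cdot,\bw^t)$. Then
\[
F^t-\E_tF^{t+1}\ge\frac1{\Lambda n}\sum_{i=1}^nG_i(\hz_i^t,\bw^t)^2+\frac{\|\bg_w^t\|^2}{2\tau L_w}
\ge\frac{\calG_t^2}{\max\{\Lambda,2\tau L_w\}} .
\]
By \eqref{eq:init}, $\E F^0\le F^{\init}$, and summing over $t$ gives the rate. The same inequality
shows that $\E F^t$ is non-increasing. By \eqref{eq:dec1}, $F(\{\hz_i^t\},\bw^t)\le F^t$, so the expected
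objective at the output is at most $F^{\init}$. In the guarded mode all output weights are admissible,
and Lemma~\ref{lem:moves}(a) gives the bound $3/P$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:proof3}

We build the loss of one client from four parts. A scalar potential holds almost all weights in a
window $W$. A randomly rotated chain makes stationarity hard to reach there. Anchor weights hold the
centers in place. Finally, one switch weight lets the single function $h$ behave differently at $\bx$
and at $\tQ_\bc(\bx)$.

\subsection{Building Blocks}
Fix $\bc^*\in\calC$ with a gap equal to $D$, and let $\ell'=(1-\delta/2)\ell$. For $b>0$, let
$\upsilon_b$ be the even function with $\upsilon_b(0)=0$ and
$\upsilon_b'(x)=\ell'\min\{x,(2b-x)_+\}$ for $x\ge0$. It is bounded and $\ell'$-smooth. It equals
$\ell'x^2/2$ on $[-b,b]$ and is at least $\ell'b^2/2$ elsewhere. The following lemma is proved in
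Appendix~\ref{app:gadget}.

\begin{lemma}\label{lem:gadget}
Let $Y_\bc=q_\bc$ if $\lambda\le(1-\delta)\frac54\ell D$, and $Y_\bc(x)=x$ otherwise. There are bounded
$\ell'$-smooth functions $\phi_1,\phi_2:\R\to\R$ with bounded derivatives, a compact interval $W$, and
$x^0\in W$, such that $y^0:=Y_{\bc^*}(x^0)$ and
$\psi_\bc(x):=\phi_1(x)+\phi_2(q_\bc(x))+\lambda r_\bc(x)$ satisfy:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\psi_{\bc^*}=\frac{\ell'}2(Y_{\bc^*}-y^0)^2$ on $W$, and $\inf_{x\notin W}\psi_{\bc^*}(x)>0$.
\item For all $x\in W$ and all $\bc\in\calC$ close enough to $\bc^*$, the function $r$ is affine near
$(x,\bc)$, $Y_\bc'(x)\ge\chi$, and $\psi_\bc'(x)=\ell'\,Y_\bc'(x)\,(Y_\bc(x)-y^0)$.
\end{enumerate}
\end{lemma}

The function $\psi_{\bc^*}$ is non-negative, and it is coercive because $\lambda>0$. Together with (a),
this gives constants $K,B_0$, \emph{independent of $d$}, such that for every $\bu\in\R^d$,
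\begin{equation}\label{eq:confine}
\sum_{j=1}^d\psi_{\bc^*}(u_j)\le9\Delta\quad\Longrightarrow\quad
\#\{j:u_j\notin W\}\le K\ \text{ and }\ \sum_{j=1}^d(Y_{\bc^*}(u_j)-y^0)^2\le B_0^2 .
\end{equation}

Next, let $\Psi(v)=\exp(1-(2v-1)^{-2})$ for $v>\frac12$ and $\Psi(v)=0$ otherwise. Let
$\Phi(v)=\sqrt e\int_{-\infty}^ve^{-u^2/2}du$, and define
\[
C_I(\bv)=-\Psi(1)\Phi(v_1)+\sum_{p=2}^{I}\big(\Psi(-v_{p-1})\Phi(-v_p)-\Psi(v_{p-1})\Phi(v_p)\big).
\]
\begin{fact}[\cite{carmon}; {\cite[Lemma~2]{arjevani}}]\label{fact:chain}
$C_I$ is infinitely differentiable, $\nabla C_I$ is $152$-Lipschitz, and
$\|\nabla C_I\|_\infty\le23$. If $|v_I|\le1$, there is $p\le I$ with $|v_p|\le1$ and
$|\partial_pC_I(\bv)|>1$.
\end{fact}
Two more properties follow from the formula. First, $|C_I|\le12I$, since $0\le\Psi\le e$,
$0\le\Phi\le\sqrt{2\pi e}$, and at most one of $\Psi(\pm v)$ is non-zero. Second, if $|v_{p'}|<\frac12$
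for all $p'\ge p$, then $C_I$ coincides near $\bv$ with $C_p(v_1,\dots,v_p)$.

\subsection{The Hard Instance}
Set $I=N+1$ and $L_1=L/304$, and define $\varsigma>0$ by $L_1\varsigma^2=\Delta/(48I)$. Fix an
infinitely differentiable $\omega:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.
We choose the remaining parameters in the order $B$, $d$, $M_0$, $Z$.

\smallskip\noindent\textbf{The chain.}
For $U\in\R^{d\times I}$ with orthonormal columns $\bo_1,\dots,\bo_I$, let
\[
\Gamma(\bzeta)=\omega(\|\bzeta\|/B)\,L_1\varsigma^2\,C_I(U^\top\bzeta/\varsigma),
\qquad\text{so that }|\Gamma|\le\Delta/4 .
\]
The Hessian of $\Gamma$ is $\omega L_1U\nabla^2C_IU^\top$ plus terms of operator norm $\calO(1/B)$,
uniformly in $d$ and $U$. Choose $B>B_0+1$ so that those terms have norm at most $\delta\ell/4$.

Call $U$ \emph{flat} if all its rows have norm at most $d^{-1/8}$. For Haar distributed $U$, the norm
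of a row has fourth moment at most $3I^2/d^2$. By Markov's inequality and a union bound, $U$ fails to
be flat with probability at most $3I^2/\sqrt d$. Let $B_1=\ell'(B_0+1)+23L_1\varsigma\sqrt I$, and choose
$d>I$ so large that
\begin{equation}\label{eq:d}
\frac{3I^2}{\sqrt d}\le\frac14,\qquad \frac{16B^2I^2}{\varsigma^2(d-I)}\le\frac14,\qquad
\frac L2d^{-1/4}\le\frac{\delta\ell}4,\qquad \sqrt K\,B_1d^{-1/8}\le\frac{L_1\varsigma}4 .
\end{equation}
We draw $U$ from the Haar measure conditioned on being flat. Then $\Gamma$ is
$(L/2+\delta\ell/4)$-smooth, and the diagonal entries of its Hessian are at most $\delta\ell/2$.

\smallskip\noindent\textbf{The anchors.}
For $\ba\in\R^{m\times M_0}$ and $\bu\in\R^d$, define
\[
E(\ba,\bu,\bc)=\frac\lambda2(c_m^*-c_m)
+\sum_{k=1}^m\sum_{l=1}^{M_0}\big(\upsilon_1(a_{kl}-c_k^*)+\lambda r_\bc(a_{kl})\big)
+\sum_{j=1}^d\psi_\bc(u_j).
\]
By Claim~\ref{claim:slope}, $\psi_\bc(x)$ and $Y_\bc(x)$ are Lipschitz in $\bc$, uniformly in $x$. Choose
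a relatively open neighborhood $\calN$ of $\bc^*$ in $\calC$ on which Lemma~\ref{lem:gadget}(b) holds and
\[
\sup|Y_\bc-Y_{\bc^*}|\le1/d,\qquad
\tfrac\lambda2|c_m-c_m^*|+d\sup|\psi_\bc-\psi_{\bc^*}|\le\Delta/4 .
\]
The function $\bc\mapsto\sum_k\min_a(\upsilon_1(a-c_k^*)+\lambda r_\bc(a))$ is continuous and
non-negative. It vanishes only if every $c_k^*$ is a center of $\bc$, that is, only at $\bc^*$. So it is
bounded away from zero on the compact set $\calC\setminus\calN$. The other terms of $E$ are bounded
below, so for $M_0$ large enough,
\begin{equation}\label{eq:E}
E\ge10\Delta\ \text{ if }\bc\notin\calN,\qquad\qquad
E\ge\sum_j\psi_{\bc^*}(u_j)-\Delta/4\ \text{ if }\bc\in\calN .
\end{equation}

\smallskip\noindent\textbf{The switch.}
The weights of the client are $\bx=(s,\ba,\bu)$ with $s\in\R$. Start with
\[
H_1(\ba,\bu)=\sum_{k,l}\upsilon_1(a_{kl}-c_k^*)+\sum_j\phi_1(u_j),\qquad H_2(\bu)=\sum_j\phi_2(u_j).
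\]
Add $\Gamma(\bu-y^0\mathbf1)$ to $H_2$ if $Y_\bc=q_\bc$, and to $H_1$ otherwise. Both functions are
$\frac34L$-smooth and have coordinate curvature at most $\ell'+\delta\ell/2=\ell$. Their values and
gradients are bounded uniformly in $U$. For $Z>\max_{\calC}\|\bc\|_\infty$, define
\[
h(s,\ba,\bu)=Z^{3/2}\big(\omega(s/(2Z))-1\big)+\big(1-\omega(s/Z)\big)H_1(\ba,\bu)+\omega(s/Z)H_2(\bu).
\]
All second derivatives that involve $s$ are $\calO(Z^{-1/2})$. For fixed $s$, the function $h$ is a
constant plus a convex combination of $H_1$ and $H_2$. Hence $h$ satisfies \textbf{A.1}--\textbf{A.4} for
large $Z$, and it is bounded with a bounded gradient.

\subsection{Structure of Points with Low Objective}
Quantized weights lie in $[c_1,c_m]$, so $q_\bc(s)<Z$ and $h(\tQ_\bc(\bx))=H_2(\tQ_\bc(\bu))$ always.
For $s\ge2Z$ we therefore have
\begin{equation}\label{eq:split}
F=\Big[Z^{3/2}\big(\omega(s/(2Z))-1\big)+\frac\lambda2(s-c_m^*)\Big]+E(\ba,\bu,\bc)+\Gamma(\bzeta),
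\qquad \zeta_j:=Y_\bc(u_j)-y^0 .
\end{equation}
Let $s^0\ge2Z$ minimize the bracket, with value $F_*$. Taking $s=4Z$ shows that
$F_*\le-Z^{3/2}+\calO(Z)$. For $s<2Z$, the objective is bounded below independently of $Z$ and $U$. We
take $Z$ so large that $F\ge F_*+10\Delta$ whenever $s<2Z$.

The initial point is $s=s^0$, $a_{kl}=c_k^*$, $u_j=x^0$, $\bc=\bc^*$. It does not depend on $U$, and
$E=0$ there. Thus $F^{\init}\le F_*+\Delta/4$, while $\inf F\ge F_*-\Delta/2$ by \eqref{eq:E}. The initial
suboptimality is at most $\Delta$.

\begin{claim}\label{claim:large}
If a feasible point has $F\le F^{\init}+8\Delta$, then $\|\bzeta\|<B$. If also
$|\langle\bo_I,\bzeta\rangle|\le\varsigma$, then $G^2\ge\chi^2L_1\Delta/(768I)$.
\end{claim}
\begin{proof}
Such a point has $s\ge2Z$ and $E\le8.5\Delta$. By \eqref{eq:E}, $\bc\in\calN$ and
$\sum_j\psi_{\bc^*}(u_j)\le9\Delta$. By \eqref{eq:confine}, $\|\bzeta\|\le B_0+1<B$, and the set
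$\Sigma=\{j:u_j\in W\}$ misses at most $K$ indices.

Let $\bxi=\ell'\bzeta+\nabla\Gamma(\bzeta)$, so that $\|\bxi\|\le B_1$. Fix $j\in\Sigma$. Near our point,
$F$ is a continuously differentiable function plus a Lipschitz function that does not involve $u_j$. So
the $u_j$ component of every Clarke subgradient is the partial derivative. By \eqref{eq:split} and
Lemma~\ref{lem:gadget}(b), it equals $Y_\bc'(u_j)\xi_j$. Hence $G\ge\chi\|\bxi_\Sigma\|$, where
$\bxi_\Sigma$ keeps only the entries in $\Sigma$.

Take $p$ from Fact~\ref{fact:chain} at $\bv=U^\top\bzeta/\varsigma$. Since $\ell'/L_1\le\frac12$,
\[
|\langle\bo_p,\bxi\rangle|=L_1\varsigma\,\big|\partial_pC_I(\bv)+(\ell'/L_1)v_p\big|\ge L_1\varsigma/2 .
\]
By flatness and \eqref{eq:d}, the indices outside $\Sigma$ contribute at most
$\sqrt Kd^{-1/8}B_1\le L_1\varsigma/4$ to this inner product. So
$\|\bxi_\Sigma\|^2\ge L_1^2\varsigma^2/16=L_1\Delta/(768I)$.
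\end{proof}

\subsection{Overall Bound}
Give the clients independent copies of $U$. Fix a client $i$, and condition on the random seed of the
method and on the other clients' matrices. We may assume that exactly $N$ calls are made to $h_i$. The
answer to a call at $(s,\ba,\bu)$ is determined by the value and gradient of $\Gamma$ at
$\bu-y^0\mathbf1$. Denote these arguments by $\bzeta^1,\dots,\bzeta^N$, and let $\bzeta^I$ be the vector
$\bzeta$ in \eqref{eq:split} at the output.

First let $U$ be Haar distributed, without conditioning. Consider a modified run in which the $p$th call
is answered with $C_p$ in place of $C_I$. In that run, $\bzeta^p$ depends only on
$\bo_1,\dots,\bo_{p-1}$. Given these, each $\bo_{p'}$ with $p'\ge p$ is uniform on the unit sphere of a
subspace of dimension at least $d-I$. By Chebyshev's inequality, a union bound and \eqref{eq:d}, with
probability at least $\frac34$,
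\begin{equation}\label{eq:hidden}
\text{for all }p\le p'\le I:\qquad \|\bzeta^p\|>2B\quad\text{or}\quad
|\langle\bo_{p'},\bzeta^p\rangle|<\varsigma/2 .
\end{equation}
On this event every modified answer equals the true answer, so the two runs coincide by induction. The
matrix $U$ is flat with probability at least $\frac34$. Hence, under the conditioned law, the true run
satisfies \eqref{eq:hidden} with probability at least $\frac12$.

Let $X_i=F_i(\text{output})-F_i^{\init}+\Delta\ge0$. The definition of an $N$-call method gives
$\frac1n\sum_i\E X_i\le\Delta$, so $\frac1n\sum_i\Pr(X_i>9\Delta)\le\frac19$. If $X_i\le9\Delta$ and
\eqref{eq:hidden} holds for client $i$, then both parts of Claim~\ref{claim:large} apply. Therefore
\[
\E\,\calG^2\ge\Big(\frac12-\frac19\Big)\frac{\chi^2L\Delta}{304\cdot768\,(N+1)}
\ge10^{-6}\,\chi^2\,\frac{L\Delta}{N+1}.
\]
This proves Theorem~\ref{thm:lower}.\qed

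\appendix
\section{Preliminaries}\label{app:prelim}

We use $\sigma(-v)\le e^{-v}$ and $\sigma'(v)=\sigma(v)(1-\sigma(v))\le\min\{\frac14,e^{-|v|}\}$. Since
$\eta\le1/25$, we have $160\le A\le\eta^{-2}$. It follows that
\begin{equation}\label{eq:A}
3Ae^{-A/2}\le1/A\le\eta,\qquad\text{and}\qquad
3/\beta\le(\log\beta)/\beta\le\eta\quad\text{for all }\beta\ge A .
\end{equation}

\begin{claim}\label{claim:slope}
For every $P>0$, $\bc\in\calC$ and $x\in\R$, we have $q_\bc(x)\in[c_1,c_m]$,
$0<q_\bc'(x)\le4+PD/4$, and $\|\nabla_\bc q_\bc(x)\|\le1+q_\bc'(x)$.
\end{claim}
\begin{proof}
Let $\sigma_k=\sigma(P(x-\theta_k))$ for $1\le k<m$, and let $\sigma_0=1$, $\sigma_m=0$. The numbers
$\pi_k=\sigma_{k-1}-\sigma_k$ form a probability vector, and $q_\bc(x)=\sum_k\pi_kc_k$. With
$\alpha_k=P\gamma_k\sigma'(P(x-\theta_k))$, we have $q_\bc'=\sum_k\alpha_k$ and
$\nabla_\bc q_\bc=\boldsymbol\pi-\frac12\sum_k\alpha_k(\be_k+\be_{k+1})$. This gives the first and last
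assertions.

If $x\notin(c_k,c_{k+1})$, then $|x-u|\le2|x-\theta_k|$ for $u\in[c_k,c_{k+1}]$, so
$\alpha_k\le\int_{c_k}^{c_{k+1}}Pe^{-P|x-u|/2}du$. These terms sum to at most $4$. At most one term
remains, and it is at most $PD/4$.
\end{proof}

\begin{claim}\label{claim:tail}
Let $PD_0\ge A$ and $\bc\in\calC$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item On $[c_k,c_{k+1}]$, we have $q_\bc(x)=c_k+\gamma_k\sigma(P(x-\theta_k))+\epsilon(x)$ with
$|\epsilon|\le\eta/P$ and $0\le\epsilon'\le\eta$. Outside $(c_1,c_m)$, we have
$|q_\bc-Q_\bc|\le\eta/P$ and $q_\bc'\le\eta$.
\item For $x\ge c_1$, we have $x-2r_\bc(x)\le q_\bc(x)+2\eta/P$.
\end{enumerate}
\end{claim}
\begin{proof}
(i) Both $P|\epsilon(x)|$ and $\epsilon'(x)$ are at most $\sum_{l\ne k}P\gamma_le^{-P|x-\theta_l|}$, and
$\epsilon'\ge0$. Number the other intervals on each side of $x$ by $i=0,1,\dots$, starting with the
nearest. The $i$th has $|x-\theta_l|\ge\gamma_l/2+iD_0$, so its term is at most $Ae^{-A/2}e^{-iA}$. The
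sum is at most $3Ae^{-A/2}\le\eta$. Outside $(c_1,c_m)$ the same estimate applies to all intervals.

(ii) Let $x=\theta_k+u\in[c_k,c_{k+1}]$. Then $x-2r_\bc(x)=c_k+2u_+$, so (i) settles the case $u\le0$.
On $[0,\gamma_k/2]$, the function $\gamma_k\sigma(Pu)-2u$ is concave. Its endpoint values are
$\gamma_k/2$ and $-\gamma_k\sigma(-P\gamma_k/2)\ge-\eta/P$, so it is at least $-\eta/P$, and (i) applies
again. For $x\ge c_m$, the left side of (ii) is $c_m$.
\end{proof}

\noindent\textbf{Normalized coordinates.}
To work on an interval $[c_k,c_{k+1}]$ of length $\gamma$, we move $\theta_k$ to $0$, measure weights in
units of $\gamma$, and measure losses in units of $\gamma^2$. Slopes of $q$ and curvatures are unchanged,
$\lambda$ becomes $\lambda/\gamma$, and $P$ becomes $\beta=P\gamma\ge A$. On $[-\frac12,\frac12]$ we then
have
\begin{equation}\label{eq:norm}
q(x)=-\tfrac12+\sigma(\beta x)+\epsilon(x),\quad |\epsilon|\le\eta/\beta,\quad0\le\epsilon'\le\eta,
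\qquad r(x)-\tfrac x2=\tfrac14-\max\{x,0\} .
\end{equation}

\section{Proof of Lemma~\ref{lem:moves}}\label{app:moves}

We use normalized coordinates, in which $\lambda\ge(1+\delta)\frac54\ell$ and
$\rho=\beta^{-1}\log(\beta/S-1)$. By \eqref{eq:A}, we have $0<\rho\le\eta$ and
$t_0:=\sigma(-\beta\rho)=S/\beta\le\eta$. Each excluded interval thus lies strictly between its two
centers, and $x\in[-\frac12,\frac12]$ is admissible exactly when $|x|\ge\rho$.

\smallskip\noindent\textbf{Part (a).}
For such $x$, we have $q'(x)\le\beta t_0+\eta=S+\eta\le3$ and $|q(x)-Q(x)|\le t_0+\eta/\beta\le3/\beta$.
Points outside $[c_1,c_m]$ are covered by Claim~\ref{claim:tail}(i).

\smallskip\noindent\textbf{A chord to the right.}
The assumptions on $q$ and $r$ are preserved by reflection about the origin, so for (b) and (c) it
suffices to treat $x\in[-\rho,0]$. Let $t=\sigma(\beta x)\in[t_0,\frac12]$, take any
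$\alpha\in[S(1-t),S(1-t)+\eta]$, and define
\[
\Xi(u)=q(u)-q(x)-\alpha(u-x).
\]
Using \eqref{eq:norm}, $\sigma(\beta/3)\ge1-t_0\ge1-\eta$ and $\eta\le0.04$, we get
\begin{align*}
\Xi(\tfrac12)&\le(1-t)-\tfrac12\big(S(1-t)-\eta\big)=\tfrac\eta2-4\eta(1-t)<0,\\
\Xi(\tfrac13)&\ge(1-t-\eta)-\big(S(1-t)+\eta\big)\big(\tfrac13+\eta\big)\ge0.133(1-t)-0.055>0 .
\end{align*}
So $\Xi(x_R)=0$ for some $x_R\in[\frac13,\frac12]$, and $x_R$ is admissible. Put $s=x_R-x$. Then
$s\le(1+3\eta)x_R$. Since $1\le\alpha\le2+9\eta$, we have $\alpha+1/\alpha\le\frac52(1+4\eta)$. As
$(1+4\eta)(1+3\eta)(1+\eta)\le e^{8\eta}\le1+\delta$, we obtain
\begin{equation}\label{eq:key}
\tfrac\ell2\,(\alpha+1/\alpha)\,s\,(1+\eta)\le\lambda x_R .
\end{equation}
Note also that $q$ increases by at most $1+\eta$ on $[-\frac12,\frac12]$.

\smallskip\noindent\textbf{Part (b).}
Here $x=-\rho$, and $\alpha=q'(x)=S(1-t_0)+\epsilon'(x)$ is in the permitted range. By \eqref{eq:norm},
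$r(x_R)-r(x)-s/2=-x_R$. Moreover,
\[
(1+\alpha^2)s^2=(\alpha+1/\alpha)\,s\,\big(q(x_R)-q(x)\big)\le(\alpha+1/\alpha)\,s\,(1+\eta).
\]
The assertion follows from \eqref{eq:key}.

\smallskip\noindent\textbf{Part (c).}
Here $x\in(-\rho,0]$, and we take $\alpha=S(1-t)\ge1+4\eta$. On $[-\rho,x]$ we have
$q'\ge\beta t_0(1-t)=\alpha$, so $\Xi(-\rho)\le0$. On the other hand,
\[
\Xi(-\tfrac12)\ge(\alpha-\eta)(x+\tfrac12)-t\ge(1+3\eta)(\tfrac12-\eta)-\tfrac12\ge0 .
\]
So $\Xi(x_L)=0$ for some $x_L\in[-\frac12,-\rho]$, and $x_L$ is admissible. Let $X=x_R$ with probability
$p=(x-x_L)/(x_R-x_L)$, and $X=x_L$ otherwise. Then $\E X=x$. The points of the graph of $q$ over $x_L$,
$x$ and $x_R$ lie on one line of slope $\alpha$, so $\E q(X)=q(x)$. By \eqref{eq:norm},
$\E[r(X)-r(x)]=-px_R$. Finally,
\[
\E\big[(X-x)^2+(q(X)-q(x))^2\big]=(1+\alpha^2)\,p\,s\,(x_R-x_L)
=p\,(\alpha+1/\alpha)\,s\,\big(q(x_R)-q(x_L)\big).
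\]
The assertion follows from \eqref{eq:key} multiplied by $p$.\qed

\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}

Write $q$, $r$ and $\psi$ for the functions at $\bc^*$.

\subsection{Below the Threshold}
Use normalized coordinates for the gap of length $D$, so that $\beta=PD$. Then
\[
\lambda\le\tfrac54(1-\delta)\ell\le\bar\lambda:=\tfrac54(1-\delta/5)\ell',\qquad
\ell'\le\bar\lambda\le\tfrac54\ell' .
\]
Let $W=\{x:\eta/2\le\sigma(\beta x)\le2\eta\}$, and define $x^0$ by $\sigma(\beta x^0)=\eta$. Since
$\beta\ge A$, we have $e^{-\beta/20}\le\eta^{5/2}<\eta/2$, and hence $W\subset(-\frac12,0)$. Define
\[
\phi_1(-\tfrac12)=0,\qquad
\phi_1'(x)=-\Big(\tfrac\lambda2-\ell'\operatorname{dist}\big(x,[-\tfrac12,0]\big)\Big)_+,\qquad
\phi_2(y)=\upsilon_b(y-y^0).
\]
Here $b$ is so large that $\phi_2$ is quadratic on the range of $q_\bc$ for every $\bc\in\calC$. Both
functions are bounded and $\ell'$-smooth, with bounded derivatives.

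Let $\psi_1=\phi_1+\lambda r$. It vanishes on $[-\frac12,0]$, which gives the identity in (a). On $W$ we
have $q'\ge\beta(\eta/2)(1-2\eta)>\eta\beta/3=\chi$. For $\bc$ near $\bc^*$, the bound $q_\bc'\ge\chi$
persists on $W$, and $W$ still lies strictly between a center and the next midpoint. There $r_\bc$ is
affine and $\phi_1'+\lambda r_\bc'=0$. This proves (b). It remains to bound $\psi$ away from zero outside
$W$.

\smallskip\textit{Case $x\le0$, $x\notin W$.} Since $\phi_1$ is non-increasing, $\psi_1\ge0$. The function
$q$ is strictly increasing and $x^0$ is interior to $W$, so $\phi_2(q(x))$ is bounded away from zero.

\smallskip\textit{Case $0\le x\le\frac1{20}$.} On $[0,\frac12]$ we have $-\lambda\le\psi_1'\le0$ and
$q(x)-y^0\ge\sigma(\beta x)-\eta$. Hence
$\psi(x)\ge-\frac{\ell'}{16}+\frac{\ell'}2(\frac12-\eta)^2\ge0.04\,\ell'$.

\smallskip\textit{Case $\frac1{20}\le x\le\frac12$.} Since $\bar\lambda\ge\max\{\lambda,\ell'\}$,
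\[
\psi_1(x)\ge\phi_1(\tfrac12)=-\frac\lambda4-\int_0^{1/2}\Big(\frac\lambda2-\ell'u\Big)_+du
\ge-\frac{\bar\lambda}2+\frac{\ell'}8=-\frac{\ell'}2+\frac{\delta\ell'}8\ge-\frac{\ell'}2+3\eta\ell' .
\]
Also $q(x)-y^0\ge1-2\eta$, so $\phi_2(q(x))\ge\frac{\ell'}2-2\eta\ell'$. Thus $\psi(x)\ge\eta\ell'$.

\smallskip\textit{Case $x\ge\frac12$.} Let $y=q(x)$ and $y_1=q(\frac12)$, so that $y\ge y_1$ and
$y_1\le\frac12+\eta/\beta$. By $\phi_1'\ge-\lambda/2$ and Claim~\ref{claim:tail}(ii),
\[
\psi_1(x)\ge\phi_1(\tfrac12)-\tfrac\lambda2\big(x-2r(x)-\tfrac12\big)
\ge\phi_1(\tfrac12)-\tfrac\lambda2\big(y-y_1+3\eta/\beta\big).
\]
Moreover, $\phi_2(y)\ge\phi_2(y_1)+\ell'(1-2\eta)(y-y_1)$, and $\ell'(1-2\eta)\ge\lambda/2$. Therefore
$\psi(x)\ge\psi(\frac12)-\frac{3\lambda\eta}{2\beta}\ge\eta\ell'/2$.

\subsection{All Other Values of $\lambda$}
We return to the original coordinates. Let $x^0=y^0=c_m^*+2D$, $W=[x^0-D,x^0+D]$, $\phi_2=0$, and
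\[
\phi_1(x)=\upsilon_b\Big(x-x^0-\frac{\lambda}{2\ell'}\Big)-\frac{\lambda^2}{8\ell'}-\lambda D .
\]
Take $b$ so large that the quadratic region of $\phi_1$ contains $W$ and that $\phi_1\ge1$ outside this
region. Inside it, $\phi_1(x)=\frac{\ell'}2(x-x^0)^2-\frac\lambda2(x-c_m^*)$. We have
$r(x)\ge\frac12(x-c_m^*)$ everywhere, with equality on $W$. This gives (a). For $\bc$ near $\bc^*$, we
have $r_\bc(x)=\frac12(x-c_m)$ near $W$, which gives (b) with $\chi=1$.\qed

\end{document}
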